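# Beating Variable Elimination: The Exact Cost of Generic Optimization on Algebraic Graphical Models

Claude

*Autonomous unpublished manuscript*

## Abstract

The Plausibility-Feasibility-Utility (PFU) framework of Pralet, Verfaillie, and Schiex was designed to support generic algorithms, which access utilities only through abstract operators and an order. Its variable elimination algorithm takes time $O(d^{w+1})$, where $d$ is the domain size and $w$ the tree-width. We ask what the best generic algorithm costs, when any form of bounding, pruning, caching, or sampling is allowed, and we answer this question for optimization queries. (1) Variable elimination is not optimal. On an eight-vertex graph where it takes time $d^5$, an elementary algorithm takes time $O(d^4)$, and on an infinite family of graphs the exponent drops by a factor $4/5$. The same algorithm beats submodular width for ordinary constraint satisfaction. (2) On every fixed network, the optimal number of operator calls equals, up to logarithmic factors, the maximum size of a code of a kind we call *rigid*. The lower bound is unconditional. (3) The resulting exponent is $w+1$ on complete graphs and whenever $w\le 3$. It is $\Omega(w)$ on graphs of bounded degree and $\Omega(w/\log w)$ on all graphs. A relaxation of this exponent is achieved in running time, by an algorithm which extends to multi-operator queries.

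## 1. Introduction

Many decision problems ask for the best combination of local functions. Examples are hard and valued constraint satisfaction, most probable explanation, and optimistic possibilistic planning. The PFU framework (Pralet, Verfaillie, & Schiex, 2007) describes such problems with abstract operators, so that one algorithm can serve them all. It comes with two generic algorithms:

- *tree search*, which takes about $d^n$ steps for $n$ variables with $d$ values each;
- *variable elimination*, which takes about $d^{w+1}$ steps on a network of tree-width $w$, under a semiring axiom called Ax1.

Neither algorithm uses the outcome of a comparison to decide what to compute next. Pralet et al. suggest adding bounds, local consistencies, caching, and sampling. This raises a question: *can such techniques lower the worst-case exponent while remaining generic, and if so, to what value?*

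Existing results suggest that they cannot. Programs without branching need $\Omega(d^{w+1})$ operations on every graph (Komarath, Pandey, & Rahul, 2020; for $(\max,+)$, by the transfer of Jerrum & Snir, 1982). For constraints given as lists of tuples, submodular width (Marx, 2013) is the smallest exponent known for combinatorial algorithms (Abo Khamis, Ngo, & Suciu, 2026; Abo Khamis & Chen, 2026).

We show that both exponents can be beaten, and we identify the right one for generic algorithms. The improvement comes from a simple observation. In an optimal assignment, each variable is a best response to its neighbors. Variable elimination uses such dependencies along one elimination order, but they all hold at once, including those which form cycles. We prove that dependencies of this kind, applied to sets of variables, account for all that a generic algorithm can gain.

#### Article Outline

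Section 2 defines generic algorithms. Section 3 presents the example on which variable elimination is beaten. Section 4 determines the optimal cost for every network and compares it with tree-width. Section 5 deals with running time and multi-operator queries, and Section 6 discusses the scope of the results. Notations are collected in Appendix A, and all proofs are in Appendix B.

## 2. Background Notations and Definitions

We write $[d]=\{1,\dots,d\}$, with $d\ge2$, and $x_Y$ for the restriction of an assignment $x$ to a set of variables $Y$. In a graph, $N(v)$ is the set of neighbors of $v$, and $N[X]$ consists of $X$ and all its neighbors.

**Definition 1.** *An* ordered structure *$(E,\otimes,\preceq)$ is a commutative monoid with a total order such that $a\preceq b$ implies $a\otimes c\preceq b\otimes c$.*

A new least element $\bot$, absorbing for $\otimes$, can always be added. The result is an ordered structure, and with $\oplus=\max$ it is a PFU structure satisfying Ax1. Recall that Ax1 requires plausibilities and utilities to share one ordered commutative semiring. Conversely, every totally ordered PFU structure satisfying Ax1 provides an ordered structure.

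**Definition 2.** *A* skeleton *consists of a set $V$ of $n$ variables, nonempty scopes $S_1,\dots,S_m$ covering $V$, and a set $B\subseteq V$ of free variables. An* optimization query *on it consists of an ordered structure and functions $\varphi_i:[d]^{S_i}\to E$. Its answer maps each $b\in[d]^B$ to*
$$Ans(b)=\max_{x\in[d]^V,\ x_B=b}\ \bigotimes_{i\in[m]}\varphi_i(x_{S_i}).$$

The *graph* $G$ of the skeleton joins two variables when they share a scope. We denote by $w$ the tree-width of $G$ after $B$ has been made a clique. The skeleton is fixed and $d$ grows. The constants in $O(\cdot)$ may depend on the skeleton, and $\tilde O(\cdot)$ also hides powers of $\log d$.

**Definition 3.** *A* generic algorithm *knows the skeleton and $d$, but not the structure. It keeps values in registers which it cannot inspect, and handles them through three kinds of* calls*:*

1. *load a table entry, the identity, or $\bot$ into a new register;*
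2. *store the $\otimes$-combination of two registers in a new register;*
3. *compare two registers, with outcome $\prec$, $=$, or $\succ$.*

*It may use random bits and any other computation. On every query, with probability at least $2/3$, it must designate for all $b$ a register holding $Ans(b)$. The least worst-case number of calls of such an algorithm is denoted $calls(d)$.*

When we speak of *time*, all other computation is counted too, and a call takes unit time.

## 3. From Dominance to a Faster Algorithm

### 3.1 Stable Assignments

For $Y\subseteq V$, the *boundary* $\partial Y$ is the set of variables of $Y$ which are free or have a neighbor outside $Y$. The *local value* of $y\in[d]^Y$ is $U_Y(y)=\bigotimes_{S_i\subseteq Y}\varphi_i(y_{S_i})$.

**Definition 4.** *An assignment $x$ of $V$ is* stable *iff $U_Y(y)\prec U_Y(x_Y)$ for every $Y\subseteq V$ and every $y\ne x_Y$ which agrees with $x$ on $\partial Y$.*

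Ties may leave a query without any stable assignment. Random restrictions of the domains, in the manner of Valiant and Vazirani (1986), remove this difficulty.

**Proposition 1.** *(a) If $x$ is the only optimal extension of $x_B$, then $x$ is stable.*

*(b) Suppose that a procedure makes at most $t(d)$ calls on any query and lists at most $t(d)$ assignments, which include all the stable ones with probability at least $1/2$. Then a generic algorithm makes $O(t(d)\log^{n+1}d)$ calls. If the procedure takes time $t(d)$, the algorithm takes time $\tilde O(t(d)+d^{|B|})$.*

### 3.2 An Example: The Wagner Graph

The Wagner graph $W$ has vertex set $\mathbb Z_8$, and $i$ is adjacent to $i-1$, $i+1$, and $i+4$. Its tree-width is 4 (Arnborg, Proskurowski, & Corneil, 1990). With one binary function per edge, variable elimination takes time $\Theta(d^5)$ under the best order.

For each vertex $v$ and each assignment of its three neighbors, let $f_v$ return the smallest value of $v$ which maximizes the combination of the three functions involving $v$. These eight tables are computed in time $O(d^4)$. Every stable assignment solves the system
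$$x_v=f_v(x_{N(v)})\quad\text{for all }v\in\mathbb Z_8. \tag{1}$$

To list the solutions, we invert two of the tables:
$$L(x_2,x_3,x_7)=\{x_4 : f_3(x_2,x_4,x_7)=x_3\},$$
$$L'(x_6,x_7,x_3)=\{x_0 : f_7(x_6,x_0,x_3)=x_7\}.$$
The procedure of Figure 1 reaches each solution through the shorter of its two lists.

```
foreach (x2, x3, x7, x5) do
    x6 ← f6(x5, x7, x2)
    if |L'(x6, x7, x3)| ≤ |L(x2, x3, x7)| then
        foreach x0 ∈ L'(x6, x7, x3) do
            x1 ← f1(x0, x2, x5);  x4 ← f4(x3, x5, x0);  output x

foreach (x6, x7, x3, x1) do
    x2 ← f2(x1, x3, x6)
    if |L(x2, x3, x7)| ≤ |L'(x6, x7, x3)| then
        foreach x4 ∈ L(x2, x3, x7) do
            x5 ← f5(x4, x6, x1);  x0 ← f0(x7, x1, x4);  output x
```

**Figure 1:** Listing the candidates on the Wagner graph.

**Theorem 1.** *For arbitrary tables $f_v$, the procedure of Figure 1 takes time $O(d^4)$ and outputs at most $2d^4$ assignments, among which are all solutions of Equation 1. Consequently, queries on $W$ without free variables can be answered*

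*(a) deterministically in time $O(d^4)$, for additive utilities in $\mathbb R\cup\{-\infty\}$;*

*(b) by a generic algorithm in time $\tilde O(d^4)$.*

Case (a) includes hard constraints, encoded with $0$ and $-\infty$.

### 3.3 Back to Existing Widths

Let $G^{(q)}$ be obtained from a graph $G$ by replacing each vertex with a clique of size $q$ and each edge with a complete bipartite graph. Let $W_t$ be obtained from $W$ by replacing each edge with $t$ paths of length two.

A *polymatroid* is a monotone submodular function $h:2^V\to\mathbb R$ with $h(\emptyset)=0$. The *submodular width* of a network is the maximum, over polymatroids with $h(S_i)\le1$ for all $i$, of the minimum, over tree decompositions, of the largest value of $h$ on a bag.

**Corollary 1.** *(a) The graph $W^{(q)}$ has $w+1=5q$. Queries with this graph and no free variable are answered by a generic algorithm in time $\tilde O(d^{4q})$.*

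*(b) The submodular width of $W_t$ is at least $5t/(t+4)$. Yet constraint networks with one arbitrary relation of at most $M$ tuples on each edge of $W_t$ can be solved deterministically in time $O(M^4)$.*

The algorithm in (b) only builds and reads tables. Its exponent is below the submodular width for $t\ge17$, by a margin which approaches at least 1 as $t$ grows.

### 3.4 Relation with Existing Techniques

Dominance is a classical pruning tool, as in neighborhood substitution (Freuder, 1991) and dead-end elimination (Desmet, De Maeyer, Hazes, & Lasters, 1992). The largest possible number of solutions of a system like Equation 1 is measured by the *guessing number* of the graph (Riis, 2007). For $W$, the exponent 4 in this count follows from work of Blasiak, Kleinberg, and Lubetzky (2010) on index coding. Splitting a computation according to list lengths goes back to Alon, Yuster, and Zwick (1997), and was applied to functional dependencies given with the input by Abo Khamis, Ngo, and Suciu (2016). Our contribution in this section is that optimality *creates* such dependencies in every instance, and that they suffice to beat tree-width.

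## 4. The Cost of Generic Algorithms

### 4.1 Rigid Codes

**Definition 5.** *A set $C\subseteq[d]^V$ is a* rigid code *iff every $Y\subseteq V$ has at least one of the following properties:*

- *two words of $C$ which agree on $Y$ are equal;*
- *two words of $C$ which agree on $\partial Y$ agree on $Y$.*

*We denote by $A(d)$ the maximum size of a rigid code. The* code width *of the skeleton is $\gamma=\sup_{d\ge2}\log_d A(d)$.*

A rigid code can be read as a set of candidates for the optimum. Comparing two local assignments with the same boundary separates candidates only if these assignments are large enough to identify a single candidate each. Note that $A(d)$ depends only on $G$ and $B$.

### 4.2 Characterization Theorem

**Theorem 2.** *For every skeleton,*
$$\tfrac23A(d)\ \le\ calls(d)\ \le\ O\big(A(d)\log^{n+2}d\big).$$
*In particular, $calls(d)=d^{\gamma+o(1)}$. If $B=\emptyset$, then at least $A(d)/3$ calls are needed even for the bounded query "is $Ans\succeq\theta$?", where $\theta$ is given in a register.*

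For the lower bound, we build an ordered structure in which all complete assignments with the same free values are tied, except for one hidden word of the code. Hiding one optimum among ties is in the spirit of the path-comparison bound of Karger, Koller, and Phillips (1993). Here, however, the algorithm may compare arbitrary combinations of entries, even inconsistent ones.

For the upper bound, we repeatedly sample the surviving assignments and apply every dominance test within the sample. The assignments which escape these tests split into a bounded number of rigid codes. The analysis uses the leave-one-out argument of Clarkson (1995) and Kane, Lovett, Moran, and Zhang (2017).

### 4.3 Relation with Tree-Width

Assume that $B=\emptyset$, and write $\gamma(G)$ for the code width. Variable elimination and Theorem 2 show that $\gamma(G)\le w+1$.

**Theorem 3.** *Let $G$ have tree-width $w$ and maximum degree $\Delta$.*

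*(a) If $G$ is complete, then $A(d)=d^n$.*

*(b) If $G$ has a minor of minimum degree $\delta$, then $\gamma(G)\ge\delta+1$. In particular, $\gamma(G)=w+1$ if $w\le3$ or if $G$ is chordal.*

*(c) $\gamma(W^{(q)})=4q$.*

*(d) $\gamma(G)\ge\dfrac{w+1}{2(\Delta+1)}$.*

*(e) If $w\ge2$, then $\gamma(G)\ge c\,w/\log w$, for an absolute constant $c>0$.*

By (a), a complete network of *binary* functions requires $\frac23d^n$ calls, for every $n$ and $d$. Tree search is therefore optimal on such networks, up to a factor polynomial in $n$. By (b) and (c), tree-width 4 is the first at which variable elimination can be beaten, and the exponents in Theorem 1(b) and Corollary 1(a) are optimal.

Item (e) is an unconditional counterpart, for generic algorithms, of a bound that Marx (2010) derived from the Exponential Time Hypothesis, and it uses his embedding theorem. Item (d) removes the logarithm when the degree is bounded. Its proof uses linear network codes (Koetter & Médard, 2003).

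## 5. Algorithms

### 5.1 From Calls to Running Time

The sampling algorithm of Theorem 2 makes few calls, but maintaining the surviving assignments may be expensive. To control the running time, we relax codes to polymatroids.

**Definition 6.** *The* relaxed code width *$\gamma^*$ is the maximum of $h(V)$ over the polymatroids $h$ such that $h(\{v\})\le1$ for all $v\in V$, and $h(Y)\in\{h(\partial Y),h(V)\}$ for all $Y\subseteq V$.*

Choosing one of the two alternatives for each $Y$ gives a linear program. Hence $\gamma^*$ is rational and computable.

**Theorem 4.** *For every skeleton, $\gamma\le\gamma^*\le w+1$, and there is a generic algorithm with running time $\tilde O(d^{\gamma^*})$.*

The algorithm alternates dominance pruning with the PANDA algorithm (Abo Khamis, Ngo, & Suciu, 2017). Each pruning step creates a functional dependency, which the next run of PANDA exploits.

### 5.2 Multi-Operator Queries

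A general PFU query eliminates a sequence of blocks of variables, each with one of the operators $\min$, $\max$, and $\oplus$. Under Ax1, variable elimination processes the blocks from right to left. A block splits into the connected components $K$ that it induces in the current graph. The functions involving $K$ form a skeleton, whose free variables are the neighbors of $K$. Let $w_K$ and $\gamma^*_K$ be its parameters. Set $e_K=\gamma_K^*$ if $K$ is eliminated with $\min$ or $\max$, and $e_K=w_K+1$ otherwise.

**Corollary 2.** *Under Ax1, PFU queries with fixed scopes and a fixed elimination sequence can be answered, with probability at least $2/3$, in time $\tilde O(d^{\max_K e_K})$, using only the operators and comparisons. This exponent never exceeds that of the variable elimination algorithm of Pralet et al.*

## 6. Gains and Costs

**What is gained.** Theorem 2 gives the optimal generic exponent for each network separately. By comparison, Bringmann and Slusallek (2021) show, under a hardness hypothesis, that *some* graph of each tree-width $w\ge3$ requires time $d^{w+1-o(1)}$. Theorem 2 also covers every generic form of branch and bound, propagation, or caching. None of them improves on dominance and sampling by more than logarithmic factors in the worst-case number of calls.

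**The price of genericity.** The lower bounds use structures built for the purpose, and they do not apply to algorithms which inspect numbers. With polynomially bounded integer weights, complete binary networks can be solved with an exponent below $n$ (Alman & Vassilevska Williams, 2026; for small weights, Williams, 2005). Theorem 3(a) shows that no such improvement extends to all ordered structures.

**What is not settled.** The constants in Theorems 2 and 4 grow very quickly with $n$, unlike those in Theorem 1(a). We do not know whether $\gamma=\gamma^*$ in general, so we have determined the optimal running time only in the cases where our bounds meet. For multi-operator queries, we have proved only an upper bound.

## 7. Conclusion

The cost of generic optimization is governed by the code width, which can be smaller than $w+1$ by a factor $4/5$. It remains to find the smallest possible ratio $\gamma/(w+1)$, and in particular to decide whether it is bounded away from zero on graphs of unbounded degree. An exact characterization for queries which alternate operators is also open.

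## Appendix A. Notations

| Symbol | Meaning |
|---|---|
| $V$, $B$, $S_i$ | Variables, free variables, scopes |
| $n$, $m$, $d$ | Numbers of variables, scopes, and values |
| $G$, $w$ | Graph of the skeleton, tree-width with $B$ made a clique |
| $\partial Y$, $U_Y$ | Boundary of $Y$, local value on $Y$ |
| $calls(d)$ | Optimal number of calls |
| $A(d)$ | Maximum size of a rigid code |
| $\gamma$, $\gamma^*$ | Code width, relaxed code width |

## Appendix B. Proofs

### Proof of Proposition 1

(a) Suppose that $y\neq x_Y$ agrees with $x$ on $\partial Y$ and that $U_Y(y)\succeq U_Y(x_Y)$. Let $x'$ be $x$ with $x_Y$ replaced by $y$. Only variables of $Y-\partial Y$ change. They are not free, and every scope containing one of them is included in $Y$. Thus $x'_B=x_B$, and the functions outside $U_Y$ keep their values. By monotonicity, $U_V(x')\succeq U_V(x)$, which contradicts uniqueness.

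(b) Let $\ell=\lceil\log_2d\rceil+1$. In one *trial*, we draw $j_v\in[\ell]$ uniformly for each non-free variable $v$, and keep each value of $v$ with probability $2^{-j_v}$. All choices are independent. Table entries which use a discarded value are replaced by $\bot$ when loaded, and the procedure is run on this modified query.

Consider a nonempty set of $s$ values of $v$. With probability $1/\ell$, we have $j_v=\lceil\log_2s\rceil+1$. Then $p=2^{-j_v}$ satisfies $1/4<sp\le1/2$, and exactly one of the $s$ values is kept with probability
$$sp(1-p)^{s-1}\ge sp(1-sp)\ge1/8.$$

Fix $b$, and let $O$ be the set of its optimal extensions. Examine the non-free variables in turn. With probability at least $1/(8\ell)$, exactly one of the values which the current variable takes on $O$ is kept. We then restrict $O$ to this value and continue. Hence, with probability at least $(8\ell)^{-n}$, exactly one optimal extension of $b$ has all its values kept. It is the only optimal extension of $b$ in the modified query, and it is stable there by (a).

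A trial thus lists an optimal extension of $b$ with probability at least $(8\ell)^{-n}/2$. There are at most $d^n$ assignments $b$. So $O(\log^{n+1}d)$ trials list an optimal extension of each of them, with any prescribed constant error probability. We evaluate the listed assignments with the original functions and keep a best one for each $b$. □

### Proof of Theorem 1

Each triple $(x_2,x_4,x_7)$ contributes to exactly one list $L$. These lists can thus be built in time $O(d^3)$, and their total length is $d^3$. The same holds for $L'$.

The first loop has $d^4$ iterations. The iteration $(x_2,x_3,x_7,x_5)$ outputs at most $|L(x_2,x_3,x_7)|$ assignments, which gives at most $d\cdot d^3$ in total. The second loop is symmetric.

Let $x$ solve Equation 1. Then $x_4\in L(x_2,x_3,x_7)$ and $x_0\in L'(x_6,x_7,x_3)$. If the second list is not longer than the first, then the first loop outputs $x$. Otherwise, the second loop does.

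For (a), suppose that the optimum is finite, and let $x$ be the lexicographically first optimal assignment. Each $x_v$ maximizes the sum of the three functions involving $v$, since otherwise $x$ could be improved. It is the smallest maximizer, since otherwise an earlier optimal assignment would exist. So $x$ solves Equation 1. It therefore suffices to return the best listed value, or $-\infty$ if nothing is listed.

Item (b) follows from Proposition 1(b), since stability for the sets $Y=N[\{v\}]$ implies Equation 1. □

### Proof of Corollary 1

(a) Replacing each vertex by its $q$ copies in a tree decomposition of $W$ gives bags of size at most $5q$. Conversely, take a tree decomposition of $W^{(q)}$, and keep $v$ in a bag iff all its copies are there. Every clique lies in a bag, and intersections of subtrees are subtrees, so this gives a tree decomposition of $W$. One of its bags has at least five vertices, so one original bag has at least $5q$.

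Since $W$ has no triangle, every scope involves copies of at most two vertices, which are adjacent. Grouping the copies of each vertex gives a query on $W$ with domain size $d^q$, to which Theorem 1 applies.

(b) Give weight $t/(t+4)$ to the vertices of $W$ and weight $4/(t+4)$ to the midpoints of the paths. Let $h(Y)$ be the total weight of $Y$. This is a polymatroid with value 1 on each edge of $W_t$.

Consider a tree decomposition of $W_t$. If the two ends of each edge of $W$ share a bag, then some bag contains five vertices of $W$, and its weight is at least $5t/(t+4)$. Otherwise, the ends $u,v$ of some edge of $W$ occupy disjoint subtrees. Take the node of the subtree of $u$ which is closest to that of $v$. The subtree of each of the $t$ midpoints between $u$ and $v$ meets both subtrees, so it contains this node. The weight of its bag is again at least $(t+4t)/(t+4)$.

For the algorithm, restrict each variable to the at most $M$ values occurring in one of its relations, and store the relations as tables. Eliminating a midpoint takes time $O(M^3)$. What remains is a constraint network on $W$, which Theorem 1(a) solves in time $O(M^4)$. □

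### Proof of Theorem 2

**Lower bound.** Let $C$ be a rigid code of size $A(d)$. The constant words form a rigid code, so $|C|\ge2$. Call $Y$ *large* if restriction to $Y$ is injective on $C$, and *small* otherwise. Then $\emptyset$ is small, $V$ is large, and supersets of large sets are large.

*Step 1: formal combinations.* Let $\Omega$ be the monoid, written additively, of finite multisets of symbols $(i,a)$ with $i\in[m]$ and $a\in[d]^{S_i}$. For $F\subseteq[m]$, let $V(F)=\bigcup_{i\in F}S_i$. For an assignment $x$ of $V(F)$, let
$$[F,x]=\{(i,x_{S_i}):i\in F\}\in\Omega .$$
This multiset determines both $F$ and $x$.

For $t\in\Omega$, $v\in S_i$, and $c\in[d]$, let $n_{i,v,c}(t)$ count the symbols $(i,a)$ of $t$ with $a_v=c$. Let $\lambda(t)$ be the integer vector with the following coordinates, in a fixed order:

1. for each $i$, the number of symbols of $t$ with index $i$;
2. for each $i\neq j$, $v\in S_i\cap S_j$, and $c$, the difference $n_{i,v,c}(t)-n_{j,v,c}(t)$;
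3. for each $i$, $v\in S_i\cap B$, and $c$, the number $n_{i,v,c}(t)$.

The map $\lambda$ is additive, and it has two further properties.

(L1) *The vector $\lambda([[m],x])$ depends only on $x_B$.* Indeed, the coordinates of the first kind equal 1, and those of the second kind equal 0.

(L2) *If $\lambda([F,x])=\lambda([F',x'])$, then $F=F'$, and $x,x'$ agree on $\partial V(F)$.* The coordinates of the first kind give $F=F'$. Let $v\in\partial V(F)$, with $v\in S_i$ and $i\in F$. If $v$ is free, the coordinates of the third kind determine its value. Otherwise $v$ has a neighbor outside $V(F)$, so $v\in S_j$ for some $j\notin F$. The coordinates of the second kind for $i,j,v$ then determine its value.

*Step 2: marks.* Let $z$ be a word of $C$ or a dummy symbol $*$. A multiset is *$z$-marked* iff it has the form $[F,x]$ and either

- $V(F)$ is small and $x$ is the restriction of a word of $C$, or
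- $V(F)$ is large, $z\ne*$, and $x=z_{V(F)}$.

Marks have the following properties.

(M1) *A sub-multiset of a $z$-marked multiset is $z$-marked.* A sub-multiset of $[F,x]$ has the form $[F',x_{V(F')}]$, and $x$ is the restriction of a word of $C$. This suffices if $V(F')$ is small. If $V(F')$ is large, so is $V(F)$, and $x$ is a restriction of $z$.

(M2) *The map $\lambda$ is injective on $z$-marked multisets.* By (L2), two such multisets with the same image have the same $F$ and agree on $\partial V(F)$. If $V(F)$ is small, they are equal by rigidity. If it is large, both come from $z$.

*Step 3: the structures.* Let $\mu_z(t)=2$ if $t$ is $z$-marked, and $\mu_z(t)=0$ otherwise. Define a total preorder $\preceq_z$ on $\Omega$ by comparing the vectors $(\lambda(t),\mu_z(t))$ lexicographically.

We claim that $t\preceq_zt'$ implies $t+s\preceq_zt'+s$. If $\lambda(t)\ne\lambda(t')$, this follows from additivity. Assume that $\lambda(t)=\lambda(t')$. If $t+s$ is not marked, the claim is immediate. If it is marked, then $t$ is marked by (M1). Hence $t'$ is marked, and $t=t'$ by (M2).

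The quotient of $\Omega$ by the equivalence associated with $\preceq_z$ is therefore an ordered structure $E_z$. Let $Q_z$ be the query over $E_z$ in which $\varphi_i(a)$ is the class of the symbol $(i,a)$. For $z\in C$, property (L1) shows that $Ans(z_B)$ is the class of $[[m],z]$. By (M2), this class has no other element.

*Step 4: the adversary.* Consider a generic algorithm making at most $T$ calls. Fix its random bits and run it on $Q_*$. Each register other than $\bot$ is associated with the multiset of entries combined to produce it. Say that a register *hits* $z\in C$ if this multiset is $[F,z_{V(F)}]$ with $V(F)$ large. A register hits at most one word, so at most $T$ words are hit.

If $z$ is not hit, then $\mu_z$ and $\mu_*$ coincide on all registers of the run. By induction on the calls, the run on $Q_z$ is identical. None of its registers holds $[[m],z]$, so it fails on $Q_z$. For each choice of the random bits, the algorithm is thus correct on at most $T$ of the queries $Q_z$ with $z\in C$. Averaging gives $T\ge\frac23|C|$.

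*Bounded queries.* Let $B=\emptyset$. Add a symbol $\theta$ to $\Omega$, with $\lambda(\theta)=\lambda([[m],x])$, which is independent of $x$ by (L1). Set $\mu_z(\theta)=1$, and $\mu_z=0$ on the other multisets containing $\theta$. In Step 3, the only new case is $t+s=\theta$. Then either $s$ is empty, or $t$ is empty, hence marked, and $t'=t$. The claim holds in both cases.

Now $Ans\succeq\theta$ is false for $Q_*$ and true for each $Q_z$ with $z\in C$. The acceptance probabilities differ by at least $1/3$, so each $z$ is hit with probability at least $1/3$. Hence $T\ge|C|/3$.

**Upper bound.** By Proposition 1(b), it suffices to make $O(A(d)\log d)$ calls and list $O(A(d))$ assignments which, with probability at least $1/2$, include all stable ones.

For distinct $y,y'\in[d]^Y$ which agree on $\partial Y$, say that $y$ *beats* $y'$ if $U_Y(y)\succ U_Y(y')$, or if the two values are equal and $y$ is lexicographically earlier. This totally orders each class of assignments with the same boundary values. A set $R\subseteq[d]^V$ *refutes* $x$ if there are $Y\subseteq V$ and $r,r'\in R$ such that $r_Y=x_Y$ and $r'_Y$ beats $r_Y$. A stable assignment is never refuted.

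The set of all assignments refuted by $R$ can be determined with $O(|R|)$ calls. For each $Y$, we compute the local values of the restrictions of the members of $R$, and find the best restriction in each class.

Let $\kappa=2^{2^n}$ and $s=2\kappa A(d)$. Start with $\Sigma=[d]^V$. While $|\Sigma|>s$, draw a uniform subset $R\subseteq\Sigma$ of size $s$, and delete from $\Sigma$ all assignments which it refutes.

**Lemma 1.** *In any set $R'\subseteq[d]^V$, at most $\kappa A(d)$ members $x$ are not refuted by $R'-\{x\}$.*

*Proof.* Define the *type* of such a member $x$ as the family of sets $Y$ for which no restriction of a member of $R'$ beats $x_Y$. There are at most $\kappa$ types. We show that the members of a given type form a rigid code.

If $Y$ belongs to the type, two such members which agree on $\partial Y$ agree on $Y$, since otherwise one restriction would beat the other.

If $Y$ does not belong to the type, then for each such member $x$, some $r'\in R'-\{x\}$ has a restriction beating $x_Y$. Since $x$ is not refuted, no member of $R'-\{x\}$ agrees with $x$ on $Y$. Restriction to $Y$ is thus injective on the members of the type. □

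Draw $x$ uniformly from $\Sigma-R$. Given $R'=R\cup\{x\}$, the element $x$ is uniform in $R'$. By Lemma 1, it survives with probability at most $\kappa A(d)/(s+1)<1/2$. After the round, $|\Sigma|-s$ is at most the number of survivors outside $R$. Each round therefore at least halves the expectation of $\max(|\Sigma|-s,0)$.

We stop after at most $\lceil n\log_2d\rceil+1$ rounds. By Markov's inequality, $|\Sigma|\le s$ with probability at least $1/2$. We output $\Sigma$ in this case, and nothing otherwise.

**The exponent.** If $C$ is rigid over $[d]$, then $C^k$ is rigid over the alphabet $[d]^k$. As $A$ is nondecreasing, $A(D)\ge A(d)^{\lfloor\log_dD\rfloor}$ for $D\ge d$. It follows that $\log_DA(D)$ tends to its supremum $\gamma$. □

### Proof of Theorem 3

Let $D(x,x')$ be the set of variables on which $x$ and $x'$ differ. The next lemma shows that the connected components of these sets form a bramble, in the sense of Seymour and Thomas (1993), whenever the sets themselves are connected and the code is rigid.

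**Lemma 2.** *When $B=\emptyset$, a code $C$ is rigid iff, for all $x\ne x'$ and $y\ne y'$ in $C$, and every connected component $K$ of the subgraph induced by $D(x,x')$, the set $N[K]$ meets $D(y,y')$.*

*Proof.* Suppose that $Y=N[K]$ misses $D(y,y')$. Then $y,y'$ agree on $Y$. Moreover, $x,x'$ differ on $Y$ but agree on $N[K]-K\supseteq\partial Y$. So $C$ is not rigid.

Conversely, suppose that $Y$ violates rigidity. There are $y\ne y'$ agreeing on $Y$, and there are $x,x'$ agreeing on $\partial Y$ but differing at some $v\in Y-\partial Y$. The component $K$ of $v$ in $D(x,x')$ avoids $\partial Y$, so it stays in $Y-\partial Y$. Then $N[K]\subseteq Y$ misses $D(y,y')$. □

**Lemma 3.** *If $G'$ is a minor of $G$, then $\gamma(G')\le\gamma(G)$. Moreover, $\gamma(G^{(q)})=q\,\gamma(G)$.*

*Proof.* Take a rigid code on $G'$. Copy the value of each vertex onto its branch set in $G$, and give a constant value to the unused vertices. Each component of a new difference set contains the branch sets of a whole component of the old difference set. Adjacent vertices have adjacent branch sets, so the condition of Lemma 2 is preserved.

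Words over $[d]$ on $G^{(q)}$ correspond to words over $[d]^q$ on $G$. Under this correspondence, difference sets and their components project onto difference sets and their components. The closed neighborhood of a set in $G^{(q)}$ is the full preimage of the closed neighborhood of its projection. By Lemma 2, rigidity is the same on both sides, so $A_{G^{(q)}}(d)=A_G(d^q)$. Letting $d$ grow gives the equality. □

(a) In a complete graph, $\partial Y=Y$ for all $Y\ne V$. Hence $[d]^V$ is rigid.

(b) By Lemma 3, we may assume that $G$ has minimum degree $\delta$. Identify $V$ with distinct points of a finite field $\mathbb F$, and let $C$ consist of the evaluations of the polynomials of degree at most $\delta$. If $Y\ne\partial Y$, then $Y$ contains a vertex and all its neighbors. Thus $|Y|\ge\delta+1$, and restriction to $Y$ is injective. So $C$ is rigid, of size $|\mathbb F|^{\delta+1}$. Finally, chordal graphs and graphs with $w\le3$ have the complete graph on $w+1$ vertices as a minor.

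(c) Item (b) gives $\gamma(W)\ge4$, and Theorems 1 and 2 give $\gamma(W)\le4$. Lemma 3 concludes.

(d) We use the following fact (Reed, 1997). There is a set $Z$ of $k=w+1$ vertices such that any two subsets of $Z$ of equal size $r$ are joined by $r$ vertex-disjoint paths, where paths of length zero are allowed.

Let $r=\lceil k/2\rceil$, and fix $R\subseteq Z$ of size $r$. Let $P$ be a $V\times V$ matrix with an indeterminate $P_{vu}$ for each ordered pair of adjacent vertices, and zeros elsewhere. Consider the system
$$\xi_v=\sum_{u\in N(v)}P_{vu}\,\xi_u\quad\text{for all }v\notin R. \tag{2}$$
When $I-P$ is invertible, its solutions are the vectors $(I-P)^{-1}\sigma$ with $\sigma$ supported in $R$. They form a space of dimension $r$.

Let $Z'\subseteq Z$ have size $r$. Over any field, the minor of $(I-P)^{-1}$ with rows $Z'$ and columns $R$ is a nonzero rational function. To see this, take $r$ disjoint paths from $R$ to $Z'$. Set $P_{vu}=1$ when $u$ immediately precedes $v$ on a path, and $P_{vu}=0$ otherwise. Then $P$ is nilpotent, and the submatrix is a permutation matrix.

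Over a sufficiently large finite field $\mathbb F$, we can thus choose $P$ so that $I-P$ is invertible and all these minors are nonzero. A nonzero solution of Equation 2 then vanishes on at most $r-1$ vertices of $Z$. Its support contains more than half of $Z$.

Associate with each solution $\xi$ the word whose symbol at $v$ lists the values of $\xi$ on $v$ and its neighbors. This gives $|\mathbb F|^r$ words over an alphabet of size $|\mathbb F|^{\Delta+1}$. By linearity, every difference set of two distinct words equals $N[\operatorname{supp}\xi]$ for some nonzero solution $\xi$.

Let $K$ be a component of this set, and let $\xi'$ equal $\xi$ on $K$ and zero elsewhere. The component $K$ meets the support of $\xi$, so $\xi'\ne0$. If $v\in K$, then $\xi'$ agrees with $\xi$ on $v$ and its neighbors. If $v\notin K$, then $\xi'$ vanishes on $v$ and its neighbors. So $\xi'$ solves Equation 2, and $K$ contains more than half of $Z$.

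Any two such components therefore intersect, and the code is rigid by Lemma 2. This gives $\gamma(G)\ge r/(\Delta+1)$.

(e) Marx (2010, Theorem 3.1) proves that there is an absolute constant $c_1$ with the following property. If $G$ has tree-width $w\ge2$, then every graph $H$ without isolated vertices, whose number of edges $e$ is sufficiently large in terms of $G$, is a minor of $G^{(q)}$ for $q=\lceil c_1e\log w/w\rceil$.

Take for $H$ a cubic expander. Its tree-width is at least $c_2e$ for an absolute constant $c_2>0$ (Grohe & Marx, 2009). By (d) and Lemma 3,
$$c_2e/8\le\gamma(H)\le q\,\gamma(G).$$
Letting $e$ grow gives $\gamma(G)\ge c_2w/(8c_1\log w)$. □

### Proof of Theorem 4

**The inequalities.** Draw a word uniformly from a rigid code $C$, and let $h(Y)$ be the entropy in base $d$ of its restriction to $Y$. Then $h$ satisfies Definition 6 and $h(V)=\log_d|C|$. Hence $\gamma\le\gamma^*$.

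Suppose that $h$ satisfies Definition 6 and $h(V)>w+1$. Take a tree decomposition of width $w$, rooted at a bag containing $B$. For a node $t$, let $X_t$ be its bag, and let $Y_t$ be the union of the bags in its subtree. We show by induction from the leaves that $h(Y_t)=h(X_t)$.

For each child $c$ of $t$, we have $h(Y_c)=h(X_c)\le w+1<h(V)$, so $h(Y_c)=h(\partial Y_c)$. Since $\partial Y_c\subseteq X_t$, submodularity shows that adding $Y_c$ to a superset of $X_t$ does not increase $h$. This proves the induction step. At the root it gives $h(V)\le w+1$, a contradiction.

**The algorithm.** We use the PANDA theorem for disjunctive rules (Abo Khamis et al., 2017), in the following special case.

> Fix a family of relation scopes in $V$ and a nonempty family $\mathcal Z$ of subsets of $V$. Let the relations have total size $M$, take values in $[d]$, and each satisfy some given functional dependencies $X\to Y$ with $X\subseteq Y$. Let $\beta$ be the maximum of $\min_{Z\in\mathcal Z}h(Z)$ over the polymatroids such that $h(\{v\})\le1$ for all $v$, and $h(Y)=h(X)$ for each dependency. In time $\tilde O(M+d+d^\beta)$, one can compute tables $T_Z\subseteq[d]^Z$, for $Z\in\mathcal Z$, such that every assignment of $V$ satisfying all the relations has its restriction in at least one $T_Z$.

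We describe a recursive procedure. Its state is a family $\mathcal S$ of subsets of $V$, with a table $R_Y\subseteq[d]^Y$ satisfying the dependency $\partial Y\to Y$ for each $Y\in\mathcal S$. Initially, $\mathcal S=\{\emptyset\}$, and $R_\emptyset$ contains the empty assignment.

1. If $V\in\mathcal S$, output $R_V$ and return.
2. Apply PANDA to the current tables and their dependencies, with $\mathcal Z=2^V-\mathcal S$.
3. For each $Z\in\mathcal Z$, form $R_Z$ by keeping, in each class of tuples of $T_Z$ with the same values on $\partial Z$, one tuple of maximum local value. Make a recursive call on $\mathcal S\cup\{Z\}$ with this additional table.

Let $x$ be stable and satisfy all the current tables. Step 2 puts $x_Z$ in some $T_Z$, and Step 3 keeps it because $x$ is stable. So $x$ satisfies all the tables of one recursive call. Since $\mathcal S$ grows at each level, $x$ is eventually output.

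We claim that $\beta\le\gamma^*$ in Step 2. Let $h$ attain $\beta$, and set $h'(Y)=\min(h(Y),\beta)$. A truncation of a polymatroid is a polymatroid, and $h'(\{v\})\le1$. For $Y\in\mathcal S$, we have $h'(Y)=h'(\partial Y)$. For $Y\notin\mathcal S$, we have $h'(Y)=\beta=h'(V)$, because $V\notin\mathcal S$. Thus $h'$ satisfies Definition 6, which proves the claim.

The number of recursive calls depends only on $n$, and $\gamma^*\ge\gamma\ge1$. By induction on $|\mathcal S|$, every table is produced in time $\tilde O(d^{\gamma^*})$. Finally, fixing the non-free variables gives a rigid code of size $d^{|B|}$, so $\gamma^*\ge|B|$. Proposition 1(b) concludes. □

### Proof of Corollary 2

By adding unary functions equal to the identity, we may assume that every variable occurs in a scope. When the algorithm of Pralet et al. (2007, Figure 4) has eliminated a component $K$, it has replaced the functions involving $K$ by one function, namely the elimination of $K$ from their combination. It suffices to compute the same function.

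If the operator is neither $\min$ nor $\max$, we use variable elimination, in time $O(d^{w_K+1})$. For $\max$, we place the unfeasible value $\Diamond$ below all other values. As $\Diamond$ is absorbing for $\otimes$ and neutral for elimination, we obtain an optimization query, and Theorem 4 applies. For $\min$, we first reverse the order on $E$, which preserves monotonicity. There are at most $n$ components, and each can be given error probability at most $1/(3n)$, as in the proof of Proposition 1.

Any order for eliminating $K$ yields a tree decomposition of its skeleton. Since $K$ is connected, the bag of the last eliminated variable contains all the neighbors of $K$. The exponent of variable elimination is therefore at least $w_K+1\ge e_K$. □
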